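# Matching Map Recovery in the Presence of Outliers and Gaussian Noise with Unknown Entrywise Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the matching map between two sets of $d$-dimensional feature-vectors when the noise is both heteroscedastic and anisotropic. The entries are independent and Gaussian, and every coordinate of every feature has its own unknown variance, which it shares with its match. We show that the problem is governed by an explicit sum of logarithms $J$ of the coordinatewise signal-to-noise ratios. For $n$ pairs and no outliers, one polynomial-time estimator succeeds if $J$, evaluated at the squared ratios, exceeds $C\log(nd)$ for all non-matching pairs. Conversely, for every vector of ratios with $J$ below $c\min(d,\log n)$, all estimators fail in the worst case. The two conditions agree up to a constant factor when $\log n\le d\le n^{O(1)}$. With outliers, we prove analogous bounds for finding the partners of the inliers. There the ratios replace their squares and small ratios are discarded, at cut-off levels that differ between the two bounds by a power of $\log d$.

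*Key Words:* Vector Matching, Heteroscedastic Noise, Anisotropic Noise, Separation Rate

*Mathematics Subject Classification 2020:* 62H99, 62C20

## 1 Introduction

Methods for matching two noisy datasets should work without knowledge of the noise levels. Collier and Dalalyan [2] proved that the Least Sum of Logarithms (LSL) attains the minimax separation rate $(d\log n)^{1/4}\vee(\log n)^{1/2}$ when each feature has one unknown noise level and there are no outliers. With outliers in one dataset, LSL requires a separation of order $\sqrt d$ in high dimension, and no distance-based M-estimator does better [7]. For homoscedastic noise and outliers in both datasets, the rate of [2] is attained by the Least Sum of Squares (LSS) [10] and by LSL [6].

Galstyan and Minasyan [6] end by asking about anisotropic noise. Known covariance matrices cause no difficulty [7, Remark 2]. Later work allows a non-Gaussian or anisotropic noise law common to all features [11], or an unknown scalar affine map between the datasets [5]. However, noise levels often vary across both the rows and the columns of a data matrix; see, for instance, [9]. We know of no minimax result for matching when such a variance profile is unknown.

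This paper treats that case: each feature has its own arbitrary and unknown diagonal covariance matrix, which it shares with its match. Every variance thus affects at most two observed numbers, and we do not know which two. We describe the difficulty of the problem by a functional $J$ of the whole vector of coordinatewise signal-to-noise ratios. Theorems 1 and 2 give adaptive upper bounds, and Theorem 3 gives a lower bound for each individual vector of ratios. They and Theorem 4 have the following consequences, of which the first three assume $\log n\le d\le n^{O(1)}$.

- Without outliers, the rate $(d\log n)^{1/4}$ remains valid if the contribution of each coordinate to the separation is capped at a constant. The $nd$ unknown variances then cost only a constant factor.
- If the squared contributions are capped at $\tau\in[1,d/\log n]$, the minimax rate is $(\tau d\log n)^{1/4}$. Concentrating the signal on few coordinates makes the problem harder.
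- Suppose that distinct features differ in at least $s\ge\log n$ coordinates and that $y=d\log n/s^2\ge\log^3(2d)$. The ratio needed in these coordinates is of order $\sqrt y$ without outliers, and of order $y$ with $n$ outliers.
- For bounded sample sizes and a small fixed error probability, the Mahalanobis separation needed is $d^{1/2}$ without outliers and $d$ with outliers, up to logarithmic factors.

Several of our tools have precedents. Comparing a difference of observations with all the other differences resembles the COD method [1]. Our statistics are related to higher criticism [3] and to truncated products of $p$-values [12]. The positivity in Lemma 3 is a classical property of kernels on the hyperbolic plane [4], which we prove directly. The lower bounds use Ingster's method of mixtures [8].

## 2 Problem formulation and notations

Let $n,m\ge2$. We observe vectors $X_1,\dots,X_n$ and $X^\#_1,\dots,X^\#_m$ with entries

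$$X_{ik}=\theta_{ik}+\sigma_{ik}\xi_{ik},\qquad X^\#_{jk}=\theta^\#_{jk}+\sigma^\#_{jk}\xi^\#_{jk},\qquad k\in[d],$$

where all the $\xi_{ik}$ and $\xi^\#_{jk}$ are independent standard normal variables. The means and the positive noise levels are unknown and unrestricted. As in [2, 7], matched vectors have the same distribution. That is, there are a set $S^*\subset[n]$ of cardinality $k^*$ and an injection $\pi^*:S^*\to[m]$ such that

$$\theta_{ik}=\theta^\#_{\pi^*(i)k},\qquad \sigma_{ik}=\sigma^\#_{\pi^*(i)k},\qquad i\in S^*,\ k\in[d].$$

The *outlier-free* case is $n=m=k^*$. The *profile* of a pair $(i,j)$ is the vector $\kappa_{ij}\in\mathbb R_+^d$ with entries

$$\kappa_{ijk}=\frac{|\theta_{ik}-\theta^\#_{jk}|}{(\sigma_{ik}^2+\sigma_{jk}^{\#2})^{1/2}} .$$

We write $\kappa_{ij}^2$ for its entrywise square. For $v\in\mathbb R^d_+$, the vector $v^{[\lambda]}$ is obtained by setting to zero the entries smaller than $\lambda$. We write $u\succeq v$ if $u$ dominates $v$ entrywise after both are sorted. The letters $c,C$ denote positive absolute constants that may change from line to line.

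The central quantity of this work is

$$J(v)=\sum_{k=1}^d\log\Big(1+\frac1d\sum_{l=1}^dK(v_k,v_l)\Big),\qquad K(x,y)=\frac{xy}{1+x+y}.\tag{1}$$

The function $K$ is nondecreasing in each argument, so $u\succeq v$ implies $J(u)\ge J(v)$. Also, $K(x,y)\le\min(x,y,xy)\le 3K(x,y)$.

LSS and LSL are not suitable here, even without outliers. Take a coordinate in which all the observations have the same law, and multiply it by a factor tending to infinity. No profile changes, but the success probability of both estimators tends to $1/n!$.

Our estimators eliminate candidate pairs by a test. Fix $\alpha\in(0,1)$ and set

$$L=\log(3n^2md/\alpha),\qquad \mathcal T=\{1,2,4,\dots\}\cap[1,\,1\vee(d/L)],\qquad t^*=\max\mathcal T .$$

Note that $|\mathcal T|\le2L$ and $d/t^*\le2L$. Each coordinate $k$ will provide *scores* $R_k\ge1$ and $(\varphi_{tk})_{t\in\mathcal T}$ such that

$$|\varphi_{tk}|\le\min(1,R_k/t)+\beta_t,\qquad\sum_{t\in\mathcal T}t\beta_t^2\le1,\tag{2}$$

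with deterministic $\beta_t\ge0$. From these scores we form

$$V_t=\sum_{k=1}^d\log_+(R_k/t),\qquad Z_t=\sqrt{t/d}\,\sum_{k=1}^d\varphi_{tk},\qquad Z=(Z_t)_{t\in\mathcal T}.$$

The scores *raise an alarm* if

$$V_t>A(d/t+L)\ \text{ for some }t\in\mathcal T,\qquad\text{or}\qquad\|Z\|_2>A\sqrt L,\tag{3}$$

where $A$ is an absolute constant fixed in the proofs.

## 3 Recovery in the outlier-free setting

For real numbers $a,b,a',b'$, let

$$U=(a-a')^2+(b-b')^2,\qquad U'=(a-b')^2+(b-a')^2,$$

and define the *four-point scores*

$$R=\frac{U\vee U'}{U\wedge U'},\qquad\varphi_t=\operatorname{sign}(U'-U)\,(1-1/R)^{t-1}.\tag{4}$$

They satisfy (2) with $\beta_t=0$, since $t(1-1/R)^{t-1}\le\sum_{r\ge0}(1-1/R)^r=R$.

A pair $(i,j)$ is *eliminated* if, for some $i'\ne i$ and $j'\ne j$, the scores of

$$(a,b,a',b')=(X_{ik},X^\#_{jk},X^\#_{j'k},X_{i'k}),\qquad k\in[d],$$

raise an alarm. We let $\widehat\pi(i)$ be the smallest $j$ for which $(i,j)$ is not eliminated, or $1$ if there is none. This estimator depends only on the data and on $\alpha$, and it is computed in polynomial time.

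**Theorem 1** *Assume that there are no outliers. If $J(\kappa_{ij}^2)\ge CL$ for all $i$ and all $j\ne\pi^*(i)$, then $\mathbf P(\widehat\pi=\pi^*)\ge1-\alpha$.*

We first analyze the rule (3) for arbitrary scores that satisfy (2) and are independent across $k$. Put $N_t=\sum_k\mathbf P(R_k\ge t)$.

**Lemma 1** *Let $B\ge1$. If $d<L$, or if $N_t\le Bd/t$ for all $t\in\mathcal T$, then*

$$\mathbf P\big(\|Z-\mathbf EZ\|_2>C\sqrt{BL}\big)\le e^{-L}.$$

**Proof.** If $d<L$, then $\mathcal T=\{1\}$ and $|Z_1|\le2\sqrt L$. So let $d\ge L$. Fix a unit vector $(u_t)$ and write $u^\top Z=\sum_kF_k$, where $F_k=d^{-1/2}\sum_tu_t\sqrt t\,\varphi_{tk}$. By (2) and the Cauchy–Schwarz inequality,

$$|F_k|\le(\sqrt{2t^*}+1)/\sqrt d\le3/\sqrt L.$$

Let $r_k$ be the largest element of $\mathcal T$ not exceeding $R_k$. Then $\min(1,R_k/t)\le2\min(1,r_k/t)$ for $t\in\mathcal T$, and therefore

$$\sqrt d\,|F_k|\le2\sqrt{r_k}\,w_{r_k}+1,\qquad w_r=\sum_{t\in\mathcal T}|u_t|\min\big(\sqrt{t/r},\sqrt{r/t}\big).$$

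Young's convolution inequality gives $\|w\|_2\le\sum_{j\in\mathbb Z}2^{-|j|/2}\le6$. Hence

$$\sum_k\mathbf EF_k^2\le\frac8d\sum_{r\in\mathcal T}N_r\,r\,w_r^2+2\le290B.$$

By Bernstein's inequality, $u^\top(Z-\mathbf EZ)\le C\sqrt{BL}$ with probability at least $1-e^{-5L}$. It remains to take a union bound over a $1/2$-net of the unit sphere with at most $5^{|\mathcal T|}\le e^{4L}$ points. □

For $M\ge3$ and $v\in\mathbb R_+^d$, we introduce two sets of conditions, each required for all $k$, $l$ and $t\in\mathcal T$. The first will hold for matching pairs:

$$\mathbf P(R_k\ge r)\le M/r\ \text{ for all }r>0,\qquad|\mathbf E\varphi_{tk}|\le M/d.\tag{5}$$

The second will hold for non-matching pairs:

$$\begin{gathered}\mathbf ER_k^{-1/4}\le M^{1/8}v_k^{-1/4},\qquad\mathbf E\varphi_{tk}\ge0,\\ \sum_{t\in\mathcal T}t\,\mathbf E\varphi_{tk}\,\mathbf E\varphi_{tl}\ge M^{-2}K(v_k,v_l)\quad\text{whenever }v_k\wedge v_l<Mt^*.\end{gathered}\tag{6}$$

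**Lemma 2** *There are $A$ and $C_M$, depending only on $M$, with the following properties. Under (5), an alarm is raised with probability at most $2e^{-L}$. Under (6) with $J(v)\ge C_ML$, an alarm is raised with probability at least $1-e^{-L}$.*

**Proof.** Assume (5). We have

$$\mathbf E\exp\{\tfrac12\log_+(R_k/t)\}=1+\int_1^\infty\mathbf P(R_k>ty^2)\,dy\le1+M/t.$$

For $A\ge2M$, Markov's inequality gives $\mathbf P(V_t>A(d/t+L))\le e^{-3L}$. The sum of these bounds over $t$ is at most $e^{-L}$. Moreover, $\|\mathbf EZ\|_2^2\le2t^*M^2/d\le2M^2$, and Lemma 1 applies with $B=M$. This proves the first claim for $A$ large enough, and we now fix $A$.

Assume (6), and set

$$H=\{k:v_k\ge Mt^*\},\qquad G=\sum_{k\in H}\log(v_k/t^*).$$

We distinguish three cases.

*Case 1: $G>(6A+8)L$.* For $k\in H$, we have $\mathbf E(R_k/t^*)^{-1/4}\le(v_k/t^*)^{-1/8}$. Thus $\mathbf Ee^{-V_{t^*}/4}\le e^{-G/8}$. With probability at least $1-e^{-L}$, we get $V_{t^*}\ge G/2-4L>3AL$, which raises an alarm.

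*Case 2: $N_{2t}\ge8A(d/t+L)$ for some $t\in\mathcal T$.* By the Chernoff bound, with probability at least $1-e^{-L}$, at least $N_{2t}/2$ coordinates satisfy $R_k\ge2t$. Then $V_t\ge4A(d/t+L)\log2$, which raises an alarm.

*Case 3: neither of the above holds.* Lemma 1 now applies with $B=32A$. Since $\log(1+x+y)\le\log(1+x)+y$ for $x,y\ge0$,

$$J(v)\le\sum_{k\in H}\log\Big(1+\frac{|H|v_k}d\Big)+\frac1d\sum_{(k,l)\notin H\times H}K(v_k,v_l).$$

The first term is at most $G+|H|\log(1+|H|t^*/d)$. Here $|H|\le G\le(6A+8)L$. Also $|H|t^*/d\le6A+8$, because either $t^*\le d/L$ or $t^*=1$. So the first term is at most $C'L$, where $C'$ depends only on $M$.

By (6), the second term is at most $M^2\|\mathbf EZ\|_2^2$. Consequently $\|\mathbf EZ\|_2^2\ge(C_M-C')L/M^2$. For large $C_M$, Lemma 1 gives $\|Z\|_2>A\sqrt L$ with probability at least $1-e^{-L}$. □

The main point of the next lemma is the inequality $\mathbf E\varphi_t\ge0$. It ensures that no choice of variances in the uninformative coordinates can cancel the signal in the others.

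**Lemma 3** *Let $M$ be a sufficiently large absolute constant. If $j=\pi^*(i)$, the four-point scores satisfy (5) for all $i'\ne i$ and $j'\ne j$. If $j\ne\pi^*(i)$, $j'=\pi^*(i)$ and $\pi^*(i')=j$, they satisfy (6) with $v=\kappa_{ij}^2$.*

**Proof.** Fix a coordinate $k$.

*Matching pairs.* Here $a,b$ are i.i.d. Gaussian and independent of $(a',b')$. Exchanging $a$ and $b$ exchanges $U$ and $U'$. Hence $\mathbf E\varphi_t=0$ and $\mathbf P(R\ge r)\le2\mathbf P(U'\ge rU)$.

Condition on $(a',b')$. The scores are invariant under affine maps of the line, so we may assume that $(a',b')=(0,1)$. Then $\sqrt{U'}\le\sqrt U+\sqrt2$. For $r\ge32$, the event $U'\ge rU$ therefore places $(a,b)$ in the disc of radius $2/\sqrt r$ centered at $(0,1)$, on which $|a-b|\ge1/2$. Whatever the common variance $\sigma^2$ of $a$ and $b$, their joint density on this disc is at most

$$\frac1{2\pi\sigma^2}\exp\Big\{-\frac{(a-b)^2}{4\sigma^2}\Big\}\le\frac2{\pi e(a-b)^2}\le1.$$

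Thus $\mathbf P(R\ge r)\le32/r$ for all $r>0$, which proves (5).

*Non-matching pairs.* Now $(a,b)$ and $(a',b')$ are i.i.d. We have $U'-U=2(a-b)(a'-b')$, so

$$\mathbf E\varphi_1=\big(\mathbf E\operatorname{sign}(a-b)\big)^2=\big(2\Phi(\sqrt{v_k})-1\big)^2\ge0.4\,(1\wedge v_k),\tag{7}$$

where $\Phi$ is the standard normal distribution function.

Put $z=|a-b|+\mathrm i(a+b)$ and $z'=|a'-b'|+\mathrm i(a'+b')$. Expanding the squares gives $2(U\vee U')=|z+\overline{z'}|^2$, and hence

$$1-1/R=4|a-b|\,|a'-b'|\,/\,|z+\overline{z'}|^2 .$$

For $s=t-1\ge1$, apply the formula $\zeta^{-s}=\Gamma(s)^{-1}\int_0^\infty x^{s-1}e^{-x\zeta}dx$ to $\zeta=z+\overline{z'}$ and to its conjugate. We obtain

$$\mathbf E\varphi_t=\frac1{\Gamma(s)^2}\int_0^\infty\!\!\int_0^\infty(xy)^{s-1}\Big|\mathbf E\big[\operatorname{sign}(a-b)\,(2|a-b|)^s e^{-xz-y\bar z}\big]\Big|^2dx\,dy\ \ge0 .$$

Fubini's theorem applies because $4|a-b||a'-b'|\le(|a-b|+|a'-b'|)^2$.

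Rescale so that $\operatorname{Var}(a)+\operatorname{Var}(b)=1$. Then $\mathbf EU=2$, and

$$U'\ge\tfrac12(a+a'-b-b')^2=(\sqrt{2v_k}+\xi)^2,$$

where $\xi$ is standard normal and independent of $U$. It follows that

$$\mathbf ER^{-1/4}\le\mathbf EU^{1/4}\;\mathbf E|\sqrt{2v_k}+\xi|^{-1/2}\le Cv_k^{-1/4}.$$

If $v_k\ge Mt$, then $U\le\sqrt M$ and $U'\ge v_k$ with probability at least $1-C/\sqrt M$. On this event, $\varphi_t\ge1-1/\sqrt M$. For large $M$, we deduce that

$$\mathbf E\varphi_{tk}\ge1/2\qquad\text{whenever }v_k\ge Mt.\tag{8}$$

It remains to check the last condition in (6). If $M\le v_k\wedge v_l<Mt^*$, choose $t\in\mathcal T$ with $Mt\le v_k\wedge v_l<2Mt$. By (8), the corresponding term of the sum is at least $t/4\ge K(v_k,v_l)/(8M)$. If $v_k\wedge v_l<M$, then $K(v_k,v_l)\le M(1\wedge v_k)(1\wedge v_l)$, and by (7) the term $t=1$ suffices. □

**Proof of Theorem 1** Fix an absolute constant $M$ for which Lemma 3 and Lemma 4 below hold, and take $A$ from Lemma 2. The matching pairs undergo at most $n^3$ tests in total, each raising an alarm with probability at most $2e^{-L}$. For each non-matching pair, the test specified in Lemma 3 raises an alarm with probability at least $1-e^{-L}$. Hence, with probability at least $1-3n^3e^{-L}\ge1-\alpha$, exactly the matching pairs survive. □

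## 4 Recovery in the presence of outliers

If both datasets contain outliers, no separation condition allows one to recover the set $S^*$. Indeed, take two outliers with equal tiny variances, and draw their means independently from one Gaussian law. They are distributed exactly as a matching pair, although their ratios are as large as we wish. We therefore ask for a map that agrees with $\pi^*$ on $S^*$. When only the second dataset has outliers, this is exact recovery.

An outlier has no partner that could serve as $b'$, so we need scores based on three points. Let $D=\lceil\log(2d)\rceil$, let $\Lambda$ be the triangular probability density on $[-\frac1{80D},\frac1{80D}]$, and put

$$\Delta_t(x)=(1-t|x|)_+,\qquad\psi_t=\Delta_t*(\delta_0-\Lambda)^{*D},$$

where $\delta_0$ is the Dirac mass and $*$ denotes convolution. Let $t_0$ be the smallest power of two with $t_0\ge2^{15}D^3$. The *three-point scores* of $(a,b,a')$ are

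$$R=1\vee|x|^{-1},\qquad\varphi_t=\psi_t(x)\,\mathbf 1\{t\ge t_0\},\qquad\text{where }x=\frac{a-a'}{2b-a-a'}.$$

We eliminate $(i,j)$ if, for some $j'\ne j$, the scores of $(X_{ik},X^\#_{jk},X^\#_{j'k})$, $k\in[d]$, raise an alarm. The estimator $\widetilde\pi$ is obtained from the surviving pairs as before. The $\psi_t$ are explicit splines, so $\widetilde\pi$ is also computed in polynomial time.

**Theorem 2** *Let $n,m,k^*$ be arbitrary and let $\lambda=C\log^3(2d)$. If $J(\kappa_{ij}^{[\lambda]})\ge CL$ for all $i\in S^*$ and all $j\ne\pi^*(i)$, then*

$$\mathbf P\big(\widetilde\pi(i)=\pi^*(i)\text{ for all }i\in S^*\big)\ge1-\alpha .$$

In contrast with Theorem 1, the ratios are not squared here.

**Lemma 4** *The three-point scores satisfy (2). Let $M$ be a sufficiently large absolute constant, and let $\lambda\ge Mt_0$. If $j=\pi^*(i)$, the scores satisfy (5) for all $j'\ne j$. If $j'=\pi^*(i)\ne j$, they satisfy (6) with $v=\kappa_{ij}^{[\lambda]}$.*

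**Proof.** The Fourier transforms satisfy

$$0\le\widehat\Delta_t\le1/t,\qquad0\le\widehat\Lambda(\omega)\le1\wedge(160D/\omega)^2,\qquad\widehat\psi_t=\widehat\Delta_t(1-\widehat\Lambda)^D\ge0.$$

By Fourier inversion,

$$\|\psi_t-\Delta_t\|_\infty\le\frac1{2\pi t}\int\min\Big(1,\frac{160^2D^3}{\omega^2}\Big)d\omega\le\frac{128D^{3/2}}t.$$

Let $\beta_t$ be the right-hand side for $t\ge t_0$, and zero otherwise. Since $\Delta_t(x)\le\mathbf 1\{R\ge t\}$, condition (2) follows. For $t\ge t_0$, the function $\psi_t$ is supported in $[-\frac1{40},\frac1{40}]$ and bounded by $2$. It is orthogonal to all polynomials of degree less than $2D$, because $\widehat\psi_t$ has a zero of order $2D$ at the origin.

*Matching pairs.* Here $a,b$ are i.i.d. Gaussian and independent of $a'$. The numerator and the denominator of $y=(2a'-a-b)/(a-b)$ are independent. Given the numerator, $y$ therefore has a density of the form

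$$p_w(y)=\frac{|w|}{\sqrt{2\pi}\,y^2}\exp\Big\{-\frac{w^2}{2y^2}\Big\}.$$

On the complex disc $|y-1|\le1/2$, we have $\operatorname{Re}(y^{-2})\ge2/9$. So $p_w$ is holomorphic there, and $|p_w|\le4|w|e^{-w^2/9}\le C$ uniformly in $w$.

A direct computation gives $y=(1+3x)/(1-x)$. This map sends the disc $|x|\le1/9$ into the disc above. Hence the conditional density of $x$ extends to a holomorphic function bounded by $C$ on $|x|\le1/9$. In particular, $\mathbf P(R\ge r)\le C/r$. By Cauchy's estimates, on $[-\frac1{40},\frac1{40}]$ this density is within $C(9/40)^{2D}$ of a polynomial of degree less than $2D$. Thus $|\mathbf E\varphi_t|\le C(9/40)^{2D}\le C/d$, which proves (5).

*Non-matching pairs.* Now $a,a'$ are i.i.d. Gaussian and independent of $b$. Given $W=2b-a-a'$, the variable $x$ is a centered Gaussian. Its characteristic function is positive and $\widehat\psi_t\ge0$, so $\mathbf E\varphi_t\ge0$.

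Rescale so that $\operatorname{Var}(a)+\operatorname{Var}(b)=1$. Then $|\mathbf EW|=2\kappa_{ijk}$, $\operatorname{Var}(W)\in[2,4]$ and $\operatorname{Var}(a-a')\le2$. Hence

$$\mathbf ER^{-1/4}\le\mathbf E|a-a'|^{1/4}\,\mathbf E|W|^{-1/4}\le C\kappa_{ijk}^{-1/4}\le Cv_k^{-1/4}.$$

If $v_k\ge Mt$, then $|W|\ge v_k$ and $|a-a'|\le\sqrt M$ with probability at least $1-6/M$. On this event, $\Delta_t(x)\ge1-1/\sqrt M$. Since $\beta_t\le2^{-7}$, we obtain (8) for all $t\ge t_0$.

Every nonzero entry of $v$ is at least $Mt_0$. So if $0<v_k\wedge v_l<Mt^*$, there is $t\in\mathcal T$ with $t\ge t_0$ and $Mt\le v_k\wedge v_l<2Mt$. The last condition in (6) now follows as in Lemma 3. □

**Proof of Theorem 2** We have $Mt_0\le C\log^3(2d)$. Apply Lemmas 2 and 4, and take a union bound over at most $nm$ tests of matching pairs and $nm$ tests of non-matching pairs. With probability at least $1-\alpha$, for every $i\in S^*$, the only surviving pair $(i,j)$ is $(i,\pi^*(i))$. □

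## 5 Lower bounds

We now show that $J$ is also the obstruction to recovery, for each profile separately. We consider two cases:

- **(a)** There are no outliers, and $g=\lfloor n/2\rfloor$.
- **(b)** The sizes $n,m,k^*$ satisfy $g=\min(k^*,m-k^*)\ge1$.

The *risk* of a set of parameters is the infimum, over all estimators, of the worst-case probability of disagreeing with $\pi^*$ somewhere on $S^*$.

**Theorem 3** *Let $v\in\mathbb R_+^d$ and $\eta=c/\sqrt{\log(2d)}$.*

*In case (a), if $J(v)\le cd$, the set of parameters with $\kappa^2_{ij}\succeq v$ for all non-matching pairs has risk at least*

$$1-\exp\{-c\,g\,e^{-CJ(v)}\}.$$

*In case (b), if $J(v^{[\eta]})\le cd$, the set of parameters with $\kappa_{ij}\succeq v$ for all non-matching pairs has risk at least*

$$1-\exp\{-c\,g\,e^{-CJ(v^{[\eta]})}\}.$$

In particular, the risk tends to one as $g\to\infty$ if the relevant value of $J$ is at most $c\min(d,\log g)$. For $\log n\le d\le n^{O(1)}$ and $\alpha\ge1/n$, the condition of Theorem 1 is therefore optimal for every profile, up to the constant in front of $L$.

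A *block* consists of two matching pairs in case (a). In case (b), it consists of one matching pair and one outlier of the second dataset. One coordinate of a block is thus a point of $\mathbb R^4$ or $\mathbb R^3$. Let $P_0$ be the standard Gaussian measure on this space, and let $\iota$ exchange the two entries that belong to the second dataset. The *level* of a coordinate is the value, for the non-matching pairs of the block, of $\kappa_{ijk}^2$ in case (a) and of $\kappa_{ijk}$ in case (b).

**Lemma 5** *For every $w\ge0$, there is a prior on the means and variances of one coordinate of a block under which the level is at least $w$. In case (b) with $w=0$, the level is at least $\eta$. The resulting densities $f_w$ of the observations with respect to $P_0$ satisfy $f_w\ge1/3$ for $w\le1$, and*

$$\int f_wf_{w'}\,dP_0\le1+\frac1d+CK(w,w').\tag{9}$$

**Proof.** *Levels $w\le1$.* Take all the variances equal to one. In case (a), give the two pairs the opposite means $\pm\sqrt{w/2}$, with a random sign. In case (b), give the pair mean zero and the outlier mean $\pm\sqrt{2w}$, with a random sign. In both cases the level is at least $w$, and

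$$f_w=e^{-w}\cosh(\sqrt{2w}\,\zeta)$$

for a fixed linear form $\zeta$ of norm one. Thus $f_w\ge1/3$. For $w,w'\le1$, the integral in (9) equals $\cosh(2\sqrt{ww'})\le1+Cww'$.

*Levels $w>1$.* Draw the mean of the first pair uniformly from $[1,2]$, and the other mean independently and uniformly from $[-2,-1]$. Let all the noise levels equal $\sigma=w^{-1/2}$ in case (a), and $\sigma=w^{-1}$ in case (b). The level is again at least $w$.

Replace the two observations of each pair by their sum and their difference, divided by $\sqrt2$. In these variables both $P_0$ and $f_w$ factorize. Each sum, and the outlier, has a Lebesgue density at most $e^{-(|x|-3)_+^2/2}$. For $w,w'>1$, each of them therefore contributes a bounded factor to (9). Each difference contributes

$$(\sigma^2+\sigma'^2-\sigma^2\sigma'^2)^{-1/2}\le(\sigma\vee\sigma')^{-1}.$$

There are two differences in case (a) and one in case (b). In both cases the integral is at most $C(w\wedge w')$.

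If $w\le1<w'$, the integral is at most $1+w\int\cosh(\sqrt2\,\zeta)f_{w'}\,dP_0\le1+Cw$.

*The level $w=0$ in case (b).* Here we change the prior. Give the pair the law $\mathcal N(0,1)$. Give the outlier variance $1/2$ and a mean $\theta\in2\eta(2\mathbb Z+1)$, drawn with probability proportional to $e^{-\theta^2}$. The level is at least $\eta$. As a function of the observed value $y$ of the outlier, $f_0$ is proportional to $\sum_\theta e^{-2(\theta-y/2)^2}$. By Poisson summation, this sum is constant up to a factor $1+O(e^{-\pi^2/(32\eta^2)})$. If the constant in $\eta$ is small, then $1/3\le f_0\le1+1/d$, and (9) follows. □

**Lemma 6** *If $J(v)\le cd$, there is a prior on the parameters of a block under which the vector of levels is $\succeq v$, and the density $F$ of the observations satisfies*

$$\omega:=\int\min(F,F\circ\iota)\,dP_0^{\otimes d}\ge c\,e^{-CJ(v)}.$$

*This prior is a mixture of products of the priors of Lemma 5, with $w$ ranging over the entries of $v$.*

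**Proof.** Assume that $v_1\ge\dots\ge v_d$, and let $w_k=v_{\lceil k/64\rceil}$. Each entry of $v$ is used at most $64$ times, so $J(w)\le64^2J(v)$. If $v_{\lceil d/128\rceil}>1$, then $J(v)\ge(d/128)\log(1+1/384)$, which is excluded for small $c$. Hence at least half of the $w_k$ are at most one. The densities

$$p=\frac1d\sum_{k=1}^df_{w_k},\qquad q=\frac{p+p\circ\iota}2$$

are therefore bounded below by $1/6$.

Let $h(x)=x\log x-x+1$. By Jensen's inequality and (9),

$$d\int h(p)\,dP_0=\sum_k\int f_{w_k}\log p\,dP_0\le\sum_k\log\int f_{w_k}p\,dP_0\le1+CJ(v).$$

By convexity, the same bound holds for $q$. For $x,y\ge1/6$, we have

$$x\log(x/y)-x+y\le(x-y)\log(x/y)\le C\{h(x)+h(y)\},$$

because $|\log x|\le C\log(1+|x-1|)$ and $|x-1|\log(1+|x-1|)\le Ch(x)$. Let $P$ and $Q$ be the laws with densities $p^{\otimes d}$ and $q^{\otimes d}$. The last two displays give

$$\mathcal K:=\mathrm{KL}(Q\,\|\,P)\le C(1+J(v)).$$

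The law $P$ is generated by drawing independent uniform labels $\ell_1,\dots,\ell_d\in[d]$ and using the prior of level $w_{\ell_k}$ in coordinate $k$. Call the labels *valid* if, for every $s\in[d]$, at least $s$ of them are at most $64s$. Valid labels give a vector of levels $\succeq v$. Our prior is the one conditioned on validity. If $\rho$ denotes the posterior probability of validity under $P$, then $F\ge\rho\,p^{\otimes d}$.

Now draw the observations from $Q$, and then draw the labels from their posterior under $P$. These labels are independent. Since $q\ge p/2$, each of them is at most $64s$ with probability at least $32s/d$, provided that $64s<d$. The requirements with $64s\ge d$ hold automatically. The Chernoff bound gives

$$\mathbf E_Q(1-\rho)\le\sum_{s\ge1}e^{-4s}\le1/50,$$

so $Q(\rho<1/2)\le1/25$. Furthermore, $\mathbf E_Q\log_+(dQ/dP)\le\mathcal K+1$. Hence $dP/dQ\ge e^{-8(\mathcal K+1)}$ with $Q$-probability at least $7/8$.

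Since $Q$ is invariant under $\iota$, both $F$ and $F\circ\iota$ are at least $\frac12e^{-8(\mathcal K+1)}q^{\otimes d}$ on a set of $Q$-probability at least $1/2$. Integrating over this set proves the lemma. □

**Proof of Theorem 3** Apply Lemma 6 to $v$ in case (a), and to $v^{[\eta]}$ in case (b). In case (b), all the levels are also at least $\eta$, so the vector of levels is $\succeq v$ in both cases.

Draw $g$ independent blocks from this prior. In each block, exchange the two vectors of the second dataset according to an independent fair coin. Complete the datasets with fixed matching pairs and outliers of unit variances. Translate the blocks, the extra pairs and the extra outliers by distinct integer multiples of $(T,\dots,T)$. As $T\to\infty$, the parameters belong to the required set with probability tending to one, while the Bayes risk does not depend on $T$.

An estimator that is correct on $S^*$ determines all the coins. By independence, the probability of this is at most $(1-\omega/2)^g$. Therefore

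$$\text{risk}\ \ge1-e^{-g\omega/2},\tag{10}$$

and Lemma 6 completes the proof. □

## 6 Separation rates

Fix $\gamma>0$, and let $n\to\infty$ with $\log n\le d\le n^\gamma$. We say that a measure of separation has *rate* $r$ if the risk tends to zero when the separation is required to be at least $C_\gamma r$, and tends to one when it is only required to be at least $cr$.

**Corollary 1** *(i) Without outliers, for $1\le\tau\le d/\log n$, the separation*

$$\min_{i}\min_{j\ne\pi^*(i)}\Big(\sum_{k=1}^d\kappa_{ijk}^2\wedge\tau\Big)^{1/2}$$

*has rate $(\tau d\log n)^{1/4}$.*

*(ii) Let $\log n\le s\le d$ and $y=d\log n/s^2$. Measure the separation by the $s$-th largest entry of $\kappa_{ij}$, minimized over the non-matching pairs. Without outliers, the rate is $y^{1/4}\vee y^{1/2}$. If $k^*=n$, $m=2n$ and $y\ge\log^3(2d)$, the rate is $y$.*

**Proof.** Take $\alpha=1/n$, so that $L\le C_\gamma\log n$.

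(i) Let $S=\sum_kv_k\wedge\tau$. We have $K(x,x')\ge xx'/(3\tau)$ on $[0,\tau]^2$, so concavity of the logarithm gives

$$J(v)\ge\frac S\tau\log\Big(1+\frac S{3d}\Big).$$

If $S\ge B\sqrt{\tau d\log n}$, the right-hand side is at least $B\log(1+B/3)\log n$. Theorem 1 then applies for large $B$.

Conversely, let $v$ have $\lceil b\sqrt{d\log n/\tau}\,\rceil$ entries equal to $\tau$ and all others zero. Then $S\ge b\sqrt{\tau d\log n}$, while $J(v)\le2b^2\log n$ for large $n$. Theorem 3 applies for small $b$.

(ii) Let $v$ have $s$ entries equal to $w$ and all others zero, and write $K(w,w)=By$. Then $J(v)=s\log(1+B\log n/s)$, which lies between $\log(1+B)\log n$ and $B\log n$. Since $K(w,w)$ is of order $w\wedge w^2$, the claims follow from Theorems 1–3. □

We finally turn to the Mahalanobis separation $\bar\kappa_{\rm all}$, the minimum of $\|\kappa_{ij}\|_2$ over the non-matching pairs. No relation between $d$ and the sample sizes is assumed now.

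**Theorem 4** *Let $d\ge2$. In case (a), put $\chi=\bar\kappa_{\rm all}^2$ and $N=n^3$. In case (b), put $\chi=\bar\kappa_{\rm all}$ and $N=nm$. For every $w\ge d$, the set $\{\chi\ge w\}$ has risk at least $1-e^{-cgd/w}$. If $w\ge CNdL^2/\alpha$, its risk is at most $\alpha$.*

Thus a separation of order $\sqrt{nd}$ is necessary without outliers, and one of order $gd$ with outliers. With known variances, $(d\log nm)^{1/4}\vee(\log nm)^{1/2}$ suffices when $S^*=[n]$ [7].

**Proof.** For the lower bound, use the prior of level $w$ from Lemma 5 in one uniformly chosen coordinate of a block. Make the other coordinates standard Gaussian. Then $F(x)=d^{-1}\sum_kf_w(x_k)$.

Let $E$ be the set on which the midpoint of the first pair lies in $[\frac54,\frac74]$, the other midpoint (or the outlier) lies in $[-\frac74,-\frac54]$, and the two observations of each pair differ by at most $\sigma$. Then $P_0(E)\ge c/w$, and $f_w\ge cw$ on $E$.

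With $P_0^{\otimes d}$-probability at least $c(d/w)^2$, one of the first $\lfloor d/2\rfloor$ coordinates lies in $E$ and one of the others lies in $\iota E$. On this event, both $F$ and $F\circ\iota$ are at least $cw/d$. Hence $\omega\ge cd/w$, and (10) gives the claim.

For the upper bound, replace the rule (3) by $\sum_kR_k>r$, where $r=C_1NdL/\alpha$. Under (5), for a large absolute constant $C_1$, the probability of an alarm is at most

$$\frac1r\sum_k\mathbf E(R_k\wedge r)\le\frac{d(1+M\log r)}r\le\frac\alpha{2N}.$$

So, with probability at least $1-\alpha/2$, no matching pair is eliminated.

With probability at least $1-\alpha/2$, all the variables $\xi_{ik}$ and $\xi^\#_{jk}$ are at most $2\sqrt L$ in absolute value. On this event, the tests of non-matching pairs specified in Lemmas 3 and 4 satisfy $R_k\ge c\kappa_{ijk}^2/L$ in case (a) and $R_k\ge c\kappa_{ijk}/L$ in case (b). Therefore $\sum_kR_k\ge c\chi/L>r$, and every non-matching pair with $i\in S^*$ is eliminated. □

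## 7 Conclusion

Matching remains possible when every coordinate of every feature has its own unknown Gaussian noise level, shared with its match. Without outliers and for $\log n\le d\le n^{O(1)}$, it is possible precisely when $J(\kappa_{ij}^2)$ is at least of order $\log n$, and one polynomial-time estimator achieves this for all profiles. Outliers replace the squared ratios by the ratios themselves and make very small ratios useless in the worst case.

Three gaps remain. With outliers, our bounds treat the ratios between $c/\sqrt{\log(2d)}$ and $C\log^3(2d)$ differently. When far fewer than $\log n$ coordinates carry the signal, a constant factor in $J$ corresponds to more than a constant factor in the ratios, so the sharp constant would be of interest. Finally, Theorem 4 determines the power of $d$ in the Mahalanobis separation, but not the powers of $n$ and $m$.
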